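# A short proof of strong convergence for an inertial hybrid projection method for split common fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Tan, and Li gave a strong convergence theorem for an inertial hybrid projection algorithm in real Hilbert spaces. It concerns a solvable split common fixed point problem for two demicontractive mappings that satisfy the demiclosedness principle, with bounded inertial parameters and a self-adaptive step size. We give a short, self-contained proof under exactly their hypotheses. Dividing the step size out of the cutting half-space leaves one chain of inequalities that controls both residuals. A single weak cluster point then gives strong convergence of the whole sequence. The proof covers step-size factors in $(0,1)$ that approach $0$ or $1$, a case that the original statement includes but its published proof does not justify.

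**KEYWORDS** demicontractive mapping, Haugazeau's method, hybrid projection method, inertial technique, split common fixed point problem

**MSC CLASSIFICATION** 47H09; 47H10; 47J25; 65K15

## 1 | INTRODUCTION

Throughout, Hilbert spaces are real, and $F(K)$ stands for the set of fixed points of $K$. A self-mapping $K$ of a Hilbert space $\mathcal H$ is *demicontractive with coefficient* $\eta\in(-\infty,1)$ when $F(K)\ne\emptyset$ and
$$\|Kz-q\|^2\le\|z-q\|^2+\eta\|z-Kz\|^2,\quad \forall z\in\mathcal H,\ q\in F(K).$$
After expanding the left-hand side, this reads
$$(1-\eta)\|z-Kz\|^2\le 2\langle z-Kz,\,z-q\rangle,\quad \forall z\in\mathcal H,\ q\in F(K). \tag{1}$$

Given self-mappings $K$ and $S$ of Hilbert spaces $\mathcal H_1$ and $\mathcal H_2$, and a bounded linear operator $A:\mathcal H_1\to\mathcal H_2$, the split common fixed point problem of Censor and Segal [1] asks for a point of
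$$\Omega=\{z\in F(K): Az\in F(S)\}. \tag{2}$$
For metric projections $K$ and $S$, it becomes the split feasibility problem of Censor and Elfving [2]. Moudafi [3] studied the demicontractive case. Wang [4] proposed moving along the combined residual $(I-K)z+A^*(I-S)Az$, and Yao et al. [5] developed self-adaptive methods for demicontractive mappings.

Strong convergence can be enforced by projecting the starting point onto the intersection of two half-spaces that contain the solutions. This device is due to Haugazeau [6] and was developed by Combettes [7], Bauschke and Combettes [8], and Nakajo and Takahashi [9]. Alotaibi et al. [10, Proposition 2.1] give a concise abstract version, in which the target set is closed and convex and one must check that it contains every weak cluster point.

Zhou, Tan, and Li [11] combined this device with Wang's direction and the inertial step of Alvarez and Attouch [12]. Their main result is Theorem 1 below, and theirs is the only proof of it that we know. In the notation of Section 3, they establish a Fejér-type estimate for an auxiliary point $u_n$, prove that $u_n-z_n\to0$, deduce that $\mu_n\theta_n\to0$, and infer that both residuals vanish. They then identify every weak cluster point with $P_\Omega z_1$ and apply the Kadec–Klee property. Their work on split variational inclusions [13] takes the same route and finishes with a lemma of Martinez-Yanes and Xu [14]. The inference from $\mu_n\theta_n\to0$ is valid when the step-size factors $\sigma_n$ stay away from $0$ and $1$, but the theorem assumes only $\sigma_n\in(0,1)$; see Section 4.

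We prove the theorem as stated, and more directly. The main observation is that the cut made by the algorithm satisfies an estimate, (7) below, whose constant is independent of $\sigma_n$. This replaces the entire analysis of $u_n$ and $\mu_n\theta_n$. The inequality defining the second half-space does the remaining work, so we need neither the closedness and convexity of $\Omega$, nor the Kadec–Klee property, nor an abstract convergence principle.

Several ingredients are borrowed. Step 2 is the classical Haugazeau argument [6–10], also used in [11], and its inequality (8) is standard. Cuts whose offset dominates the squared length of their normal are used in [10, Theorem 3.3]. Controlling both residuals through their combination is an idea found in [4, 5]; compare Cegielski [15, Theorem 3.3]. Our contribution is estimate (7) for this algorithm and the short proof built around it.

## 2 | PRELIMINARIES

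We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence. When a set $C\subset\mathcal H$ has exactly one point nearest to $z$, that point is denoted by $P_Cz$. If $C$ is nonempty, closed, and convex, then $P_Cz$ exists and
$$\langle P_Cz-z,\,P_Cz-u\rangle\le0,\quad\forall u\in C. \tag{3}$$
We also use three textbook facts: a bounded sequence in $\mathcal H$ has a weakly convergent subsequence, bounded linear operators preserve weak convergence, and the norm is weakly lower semicontinuous.

**Definition 1.** For $K:\mathcal H\to\mathcal H$, we call $I-K$ *demiclosed at* $0$ if $x_n\rightharpoonup x$ and $x_n-Kx_n\to0$ together imply $x\in F(K)$.

## 3 | MAIN RESULTS

Fix a bounded linear operator $A:\mathcal H_1\to\mathcal H_2$ with adjoint $A^*$, and demicontractive mappings $K:\mathcal H_1\to\mathcal H_1$ and $S:\mathcal H_2\to\mathcal H_2$ with respective coefficients $\eta_1,\eta_2\in(-\infty,1)$. Starting from arbitrary $z_0,z_1\in\mathcal H_1$, the algorithm of [11] is
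$$\begin{cases}
w_n=z_n+\vartheta_n(z_n-z_{n-1}),\\
u_n=w_n-\mu_n\left[(I-K)w_n+A^*(I-S)Aw_n\right],\\
C_n=\{u\in\mathcal H_1:\|u_n-u\|^2\le\|w_n-u\|^2-\mu_n\theta_n\},\\
Q_n=\{u\in\mathcal H_1:\langle z_n-z_1,z_n-u\rangle\le0\},\\
z_{n+1}=P_{C_n\cap Q_n}z_1,\quad n\ge1,
\end{cases}\tag{4}$$
where
$$\theta_n=(1-\eta_1-2\mu_n)\|(I-K)w_n\|^2+(1-\eta_2)\|(I-S)Aw_n\|^2-2\mu_n\|A^*(I-S)Aw_n\|^2 .$$

**Theorem 1** (Zhou, Tan, and Li [11, Theorem 1]). *Suppose that $\Omega\neq\emptyset$, that $I-K$ and $I-S$ are demiclosed at $0$, and that the parameters satisfy the following conditions.*

*(C1) $\{\vartheta_n\}$ is a bounded real sequence.*

*(C2) $\mu_n=\sigma_nm_n$, where $\sigma_n\in(0,1)$ and*
$$m_n=\begin{cases}\min\left\{\dfrac{1-\eta_1}{2},\ \dfrac{(1-\eta_2)\|(I-S)Aw_n\|^2}{2\|A^*(I-S)Aw_n\|^2}\right\},&(I-S)Aw_n\ne0,\\[3mm] \dfrac{1-\eta_1}{2},&(I-S)Aw_n=0.\end{cases}$$

*Then algorithm (4) is well defined, and $\{z_n\}$ converges strongly to $P_\Omega z_1$.*

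*Proof.* Fix $c>0$ with $2c\le1-\eta_1$ and $2c\|A\|^2\le1-\eta_2$.

**Step 1.** *The cut $C_n$.* Suppose that $z_{n-1}$ and $z_n$ have been constructed, and put
$$a_n=(I-K)w_n,\qquad b_n=(I-S)Aw_n,\qquad d_n=a_n+A^*b_n,$$
$$r_n=(1-\eta_1)\|a_n\|^2+(1-\eta_2)\|b_n\|^2,\qquad s_n=2\|a_n\|^2+2\|A^*b_n\|^2 .$$
For $q\in\Omega$, inequality (1) applied to $K$ and to $S$ gives
$$(1-\eta_1)\|a_n\|^2\le2\langle a_n,w_n-q\rangle,\qquad(1-\eta_2)\|b_n\|^2\le2\langle A^*b_n,w_n-q\rangle. \tag{5}$$
In particular, $b_n\ne0$ implies $A^*b_n\ne0$, so $m_n$ is well defined. Its definition shows that $m_n\ge c$ and $m_ns_n\le r_n$.

We have $u_n=w_n-\mu_nd_n$ and $\theta_n=r_n-\mu_ns_n$. Expanding the square in the definition of $C_n$ and dividing by $\mu_n>0$, we get
$$C_n=\{u:\delta_n\le2\langle d_n,w_n-u\rangle\},\qquad\text{where }\ \delta_n=r_n-\mu_n\left(s_n-\|d_n\|^2\right). \tag{6}$$
Since $s_n\ge\|d_n\|^2$ and $0<\mu_n\le m_n$,
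$$r_n\ge\delta_n\ge m_ns_n-m_n\left(s_n-\|d_n\|^2\right)=m_n\|d_n\|^2 .$$
Together with the sum of the inequalities in (5), this yields
$$c\|d_n\|^2\le\delta_n\le r_n\le2\langle d_n,w_n-q\rangle,\quad\forall q\in\Omega. \tag{7}$$
By (6) and (7), $C_n$ is closed and convex and contains $\Omega$.

**Step 2.** *The cut $Q_n$.* We have $\Omega\subset Q_1=\mathcal H_1$. If $\Omega\subset Q_n$, then the closed convex set $C_n\cap Q_n$ contains $\Omega\neq\emptyset$. Hence $z_{n+1}$ exists, and (3) gives $\Omega\subset Q_{n+1}$. By induction, the algorithm is well defined and $\Omega\subset Q_n$ for all $n$.

Put $t_n=\|z_n-z_1\|^2$. The inequality defining $Q_n$ can be rewritten as
$$\|z_n-u\|^2\le\|u-z_1\|^2-t_n,\quad\forall u\in Q_n. \tag{8}$$
Taking $u=z_{n+1}$ gives $\|z_{n+1}-z_n\|^2\le t_{n+1}-t_n$, and taking $u=q\in\Omega$ gives $t_n\le\|q-z_1\|^2$. Thus $\{t_n\}$ is nondecreasing with a finite limit $t$, the sequence $\{z_n\}$ is bounded, and
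$$z_{n+1}-z_n\to0,\qquad t\le\|q-z_1\|^2,\quad\forall q\in\Omega. \tag{9}$$

**Step 3.** *Convergence.* By (C1) and (9), $w_n-z_n\to0$. Hence $\{w_n\}$ is bounded and $w_n-z_{n+1}\to0$. Fix $q\in\Omega$. Since $z_{n+1}\in C_n$, relations (6) and (7) and the Cauchy–Schwarz inequality give
$$c\|d_n\|\le2\|w_n-z_{n+1}\|\to0,\qquad\text{and then}\qquad r_n\le2\|d_n\|\,\|w_n-q\|\to0 .$$
Therefore $a_n\to0$ and $b_n\to0$.

Choose one weakly convergent subsequence $z_{n_j}\rightharpoonup p$. Then $w_{n_j}\rightharpoonup p$ and $Aw_{n_j}\rightharpoonup Ap$, so $p\in\Omega$ by demiclosedness. Weak lower semicontinuity gives $\|p-z_1\|^2\le t$. In view of (9), $t$ is thus the minimum of $\|\cdot-z_1\|^2$ on $\Omega$, attained at $p$. Any minimizer $\hat z$ belongs to every $Q_n$, so (8) gives
$$\|z_n-\hat z\|^2\le t-t_n\to0. \tag{10}$$
As limits are unique, there is only one minimizer, and $z_n\to P_\Omega z_1$. $\square$

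The two corollaries in [11] are special cases of Theorem 1. One takes $\vartheta_n=0$. The other takes $K$ and $S$ to be strict pseudocontractions with fixed points; such mappings are demicontractive, and $I-K$ and $I-S$ are demiclosed at $0$ (Marino and Xu [16]).

Because the proof uses only one cluster point, it also allows some unbounded inertial parameters.

**Corollary 1.** *Keep all hypotheses of Theorem 1 except (C1), and assume instead that*
$$\sum_{n\ge1}\frac1{1+\vartheta_n^2}=\infty,$$
*as happens, for example, when $|\vartheta_n|=O(\sqrt n)$. Then algorithm (4) is well defined and $z_n\to P_\Omega z_1$.*

*Proof.* Steps 1 and 2 do not use (C1). Summing $\|z_{n+1}-z_n\|^2\le t_{n+1}-t_n$, we obtain
$$\sum_{n\ge1}\frac{\|w_n-z_n\|^2}{1+\vartheta_n^2}\le\sum_{n\ge1}\|z_n-z_{n-1}\|^2\le\|z_1-z_0\|^2+t<\infty .$$
Hence $w_n-z_n\to0$ along some subsequence. Step 3, run along that subsequence, produces $p\in\Omega$ with $\|p-z_1\|^2=t$. Then (10) holds for the whole sequence and every minimizer $\hat z$, as before. $\square$

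## 4 | EXAMPLE

The following exact computation shows why the proof works with $\delta_n$ rather than $\mu_n\theta_n$.

**Example 1.** Take $\mathcal H_1=\mathcal H_2=\mathbb R$, $A=I$, $K=S=0$, and $\eta_1=\eta_2=0$, so that $\Omega=\{0\}$. Then $a_n=b_n=w_n$, $\mu_n=\sigma_n/2$, and
$$\mu_n\theta_n=\sigma_n(1-\sigma_n)w_n^2,\qquad\delta_n=2w_n^2,\qquad C_n=\{u:2w_nu\le w_n^2\}.$$
With $\vartheta_n=0$ and $z_1=1$, the iterates are $z_n=2^{1-n}$ for every choice of $\{\sigma_n\}\subset(0,1)$.

*Remark 1.*

(i) If $\sigma_n\to0$ or $\sigma_n\to1$, then $\sigma_n(1-\sigma_n)w_n^2\to0$ for every bounded sequence $\{w_n\}$. The relation $\mu_n\theta_n\to0$ used in Step 3 of [11] therefore does not by itself force the residuals to vanish.

(ii) The cut does not degenerate in these cases. In Example 1 it is independent of $\sigma_n$. In general, (6) shows that for a given $w_n$, decreasing $\sigma_n$ can only shrink $C_n$.

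## 5 | CONCLUSION

The strong convergence theorem of Zhou, Tan, and Li follows, under its original hypotheses, from one estimate for each of the two cuts. Estimate (7) shows that $C_n$ retains the solutions and drives both residuals to zero for arbitrary $\sigma_n\in(0,1)$. Estimate (8) gives boundedness, vanishing increments, and strong convergence to the nearest solution. The same argument allows boundedness of the inertial parameters to be replaced by $\sum_n(1+\vartheta_n^2)^{-1}=\infty$.
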